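# The Minimax Regret of Leading a Black-Box Follower in Hierarchical MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning is easiest to deploy when an agent needs to know that her partner learns, but not how. Kao, Wei and Subramanian showed that this is enough in cooperative bandits where a follower sees the leader's action and hides his own. They asked for a similar black-box reduction for Markov decision processes (MDPs). We show that the $\sqrt T$ rate cannot be kept, and we determine the rate that replaces it. With $S$ non-terminal states, $A$ leader actions, horizon $H$ and $T$ episodes, the minimax regret with an arbitrary $\widetilde{\mathcal O}(\sqrt T)$-regret follower is $\widetilde\Theta(T^{K/(K+1)})$, where $K=A^{S(H-1)}$. Already for $H=2$, a follower with polynomial regret and no prior knowledge of the MDP can hold every leader to average regret $\Omega(1/S)$ for $2^{A^S}$ episodes. If the follower must have low regret on every interval, the regret is still exponential in $S$, and we trace this cost to his actions being hidden.

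## 1 Introduction

In multi-agent reinforcement learning, agents who share a goal often do not share their observations or their algorithms. Kao et al. (2022) study this problem under a *hierarchical information structure*. A leader acts first, a follower responds after seeing her action, and both receive the same reward. The leader never sees the response.

For bandits, their solution treats the follower as a black box. He may run any algorithm with $\sqrt T$ regret, and the leader only has to enlarge her exploration bonus. For MDPs, they prescribe both algorithms and obtain $\widetilde{\mathcal O}(\sqrt{H^7S^2ABT})$ regret, where $B$ is the number of follower actions. Whether their black-box approach extends to MDPs is left as an open problem.

In this paper, we answer that question in the negative, and we find exactly what a black-box follower costs. Suppose the leader knows only that the follower's regret after $t$ episodes is at most $C\sqrt t$. We prove that the best regret she can guarantee for the team is
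$$\Theta\Big(C^{\frac{2}{K+1}}\,T^{\frac{K}{K+1}}\Big),\qquad K=A^{S(H-1)},$$
once $C$ exceeds a threshold that is polylogarithmic in $T$. For $H=A=2$, the rate is $T^{2/3}$ with one non-terminal state and $T^{1024/1025}$ with ten. The number of episodes needed to learn is doubly exponential in $S$.

In more detail, the lower bound uses a single follower, who may be known to the leader. He minimizes the common loss, starts with no knowledge of the MDP, and meets his guarantee on every MDP against every leader. For $H=2$, his regret is $\widetilde{\mathcal O}(SB\sqrt{At})$, and he also meets a bandit guarantee at every individual state. His exploration is uniformly random. Since the leader cannot see his actions, this exploration teaches him which policies are bad and teaches her nothing. The matching upper bound rests on a splicing argument, which lets the leader judge her last candidate policy without testing it in full.

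Next, we consider followers with regret at most $R$ on every interval. The minimax regret is then $\min\{T,KR\}$ up to polynomial and logarithmic factors. If the leader could see the follower's actions, it would be $\widetilde{\mathcal O}(SABH\cdot R)$, provided that losses take finitely many values and his failure probability is small enough.

These results concern reductions in which the leader relies on a regret guarantee for the true losses. They do not exclude designs that prescribe the follower's internal value estimates, as the MDP algorithm of Kao et al. does.

**Related work.** The two closest works each supply an ingredient of ours.

Zhao et al. (2023) identify a "curse of expertise" in cooperative linear Stackelberg games. An *omniscient* follower takes an outside option whenever the leader errs, which forces regret $\Omega(T^{(d-4)/(d-2)})$ in dimension $d$. We borrow the outside option. Our problem is tabular, our follower has to learn, and our analogue of $d$ is exponential in the size of the instance.

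Brown et al. (2023) study general-sum matrix games. They simulate $Q$ best-response queries to a no-regret learner in $\exp(Q)$ rounds, or in $\mathrm{poly}(Q)$ rounds under adaptive regret. They also give a game in which mean-based learners force exponential time. The inertia of no-regret learners, the geometric schedule that overcomes it, and the device of falling back on a no-regret algorithm all appear in their work. To our knowledge, neither an exact exponent nor a doubly exponential bound was known for hierarchical MDPs.

Other impossibility results rely on private payoffs (Zhang et al., 2025) or on partners who need not be no-regret (Loftin and Oliehoek, 2022; Nguyen-Tang and Arora, 2024). Liu et al. (2022) show that being no-regret in a Markov game can itself cost $2^{\Omega(H)}$, an obstacle that is absent at $H=2$. On the positive side, Donahue et al. (2024) allow black-box followers in Stackelberg bandits, and Xu et al. (2026) obtain $\sqrt T$ regret in MDPs through a pre-agreed protocol.

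## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $J=\lfloor\log_2T\rfloor+1$. Throughout, $A,B,H\ge2$, $S\ge1$ and $\delta\in(0,1/2)$. We use losses, that is, one minus rewards.

**Two-agent hierarchical MDPs.** Each of $T$ episodes has $H$ steps and starts in a state $s_0$. Later states lie in $\mathcal S\cup\{\bot\}$, where $|\mathcal S|=S$ and $\bot$ is an absorbing state with zero loss. At step $h$, both agents see the state $s_h$. The leader U1 chooses $a_h\in[A]$. The follower U2 sees $a_h$ and chooses $b_h\in[B]$. A loss in $[0,1]$ and the next state are drawn from an unknown distribution depending on $(h,s_h,a_h,b_h)$, and both agents see them. U1 sees neither U2's actions nor his random bits.

As in Kao et al., U1 selects a Markov policy before each episode, possibly at random. We write it as $\pi=(a,\sigma)$, where $a$ is her first action and the *plan* $\sigma$ assigns an action $\sigma_h(s)$ to each $h\ge2$ and $s\in\mathcal S$. At $\bot$ she plays action 1. There are $K=A^{S(H-1)}$ plans.

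A *response* $\nu$ is a deterministic rule that maps $(s_2,a_2,\dots,s_h,a_h)$ to $b_h$ for each $h\in[H]$. Let $\mathcal N$ be the set of responses. Let $L(\pi,\nu)$ be the expected loss of an episode, $L(\pi)=\min_\nu L(\pi,\nu)$, and $L_*=\min_\pi L(\pi)$. If episode $t$ has policy $\pi_t=(a_t,\sigma_t)$ and total loss $\ell_t$, the regret of the team is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\ell_t-TL_*.$$

**Black-box followers.** For an interval $I$ of episodes, define U2's regret by
$$\mathcal R(I,a,\nu)=\sum_{t\in I}\mathbb I[a_t=a]\big(\ell_t-L(\pi_t,\nu)\big).$$

**Definition 1.** U2 is *$(C,\delta)$-no-regret* if, on every MDP and against every leader, with probability at least $1-\delta$,
$$\forall t,a,\nu:\qquad \mathcal R([t],a,\nu)\le C\sqrt{\textstyle\sum_{\tau\le t}\mathbb I[a_\tau=a]}.\tag{1}$$
He is *$(R,\delta)$-adaptive* if instead $\mathcal R(I,a,\nu)\le R$ for all $I,a,\nu$. Here "every leader" includes leaders who know the MDP and see his actions in past episodes.

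For $H=1$, condition (1) is the assumption of Kao et al., up to a concentration term. One could also impose their assumption at every state. We say that U2 is no-regret *everywhere* if (1) holds simultaneously in all subgames. That is, for each $(h,s,a)$ we keep only the episodes that visit $(s,a)$ at step $h$, count losses from step $h$ on, and compare with all responses for the remaining steps.

These guarantees are attainable. The proof is in Appendix A.

**Proposition 2.** *There is a follower who is $(C_1,\delta)$-no-regret and $(C_1\sqrt T,\delta)$-adaptive, with $C_1=\widetilde{\mathcal O}(H\sqrt{|\mathcal N|})$. For $H=2$, one can take $C_1=\widetilde{\mathcal O}(\sqrt{SAB})$, and he is no-regret everywhere.*

**Benchmark.** Our bounds are expressed through
$$\rho=\max\{1,\,T/C^2\}^{1/(K+1)}.$$
For $T\ge C^2$ we have $T/\rho=C^{2/(K+1)}T^{K/(K+1)}$.

## 3 A Lower Bound for Black-Box Followers

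The obstacle is that U2's regret can be negative. Suppose he has an outside option with small loss $\epsilon$, and entering the rest of the MDP pays off only under one plan $\theta$. While U1 plays wrong plans, staying out beats entering by a margin independent of $\epsilon$. After $n$ such episodes, he can ignore the right plan for about $n/\epsilon$ more and still satisfy (1). The first plan thus takes $C^2/\epsilon^2$ episodes to test, and each further plan multiplies the time by about $1/\epsilon$.

To make this a proof, U2 has to *certify* his negative regret without knowing the MDP or U1's plans. He must also do so without revealing $\theta$. Algorithm 1 does both. It wraps an arbitrary follower $\mathsf{ALG}$ and uses the constants
$$\gamma=\frac1{32S},\qquad \iota=\log\frac{8T^2K|\mathcal N|}{\delta},\qquad N=\frac{HB^H\iota}{\gamma},\qquad C_0=2H\sqrt{NJ}.$$
For $H=2$ we have $\log|\mathcal N|=(SA+2)\log B$, so $C_0=\widetilde{\mathcal O}(SB\sqrt A)$. We call a response *entering* if its first action is not 1.

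> **Algorithm 1: Default action with uniform probes** (for U2, with parameter $C\ge C_0$)
>
> 1. Until an *alarm* is raised, each episode in which U1's first action is 1 is a *trial*. All other episodes, including those after the alarm, are played by $\mathsf{ALG}$, which sees only these episodes.
> 2. Epoch $j\ge0$ consists of trials $2^j,\dots,2^{j+1}-1$. In an epoch of length $m$, each trial is independently a *probe* with probability $\min\{1,N/m\}$. In a probe, draw all $H$ actions independently and uniformly. Otherwise the trial is a *default* trial: play action 1 throughout.
> 3. When an epoch ends, let $Z(\nu)$ be $1/H$ times the total loss of its probes in which every action agreed with $\nu$. The epoch is *certified* if $m\ge N$ and $Z(\nu)\ge3\iota$ for all entering $\nu$.
> 4. After trial $i$, let $D_i$ be the total first-step loss of the default trials so far. Let $G_i$ be $\gamma$ times the total length of the certified epochs so far. Raise the alarm if
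>    - (a) trial $i$ is a default trial with positive loss after step 1, or
>    - (b) $D_i>G_i+C\sqrt i$.

We first record what a certificate means. For an epoch, let $\Lambda(\nu)$ be the sum of $L(\pi_t,\nu)$ over its trials. Let $c^\circ$ be the mean loss of the action pair $(1,1)$ at $s_0$.

**Lemma 3.** *On every MDP and against every leader, the following event $\mathcal G$ has probability at least $1-\delta/(2K)$.*

1. *Consider any completed epoch of length $m\ge N$. If it is certified, then $\Lambda(\nu)\ge\gamma m$ for all entering $\nu$. Otherwise, $\Lambda(\nu)<8\gamma m$ for some entering $\nu$.*
2. *There are at most $2NJ+\iota$ probes.*
3. *In any $n$ consecutive trials, the first-step losses of the default trials sum to at most $nc^\circ+\sqrt{n\iota}$.*

**Proof.** We apply Lemma 12 to variables indexed by trials, setting them to zero for trials that never occur. A probe agrees with $\nu$ with probability $B^{-H}$, and conditioned on this it has the law of an episode played by $\nu$. So the conditional means of the terms of $Z(\nu)$ sum to
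$$M=\frac Nm\cdot\frac{\Lambda(\nu)}{HB^H}=\frac{\iota\Lambda(\nu)}{\gamma m}.$$
Lemma 12 gives $M/2-\iota\le Z(\nu)\le2M+\iota$. Hence $Z(\nu)\ge3\iota$ implies $M\ge\iota$, and $Z(\nu)<3\iota$ implies $M<8\iota$. This is item 1.

Item 2 holds because the probing probabilities sum to at most $NJ$. Item 3 is the additive bound of Lemma 12. We have used at most $2T|\mathcal N|+1+T^2\le4T^2|\mathcal N|$ inequalities, each failing with probability at most $e^{-\iota}$. ∎

Next, we show that the wrapper preserves the guarantee of $\mathsf{ALG}$.

**Lemma 4.** *If $\mathsf{ALG}$ is $(C,\delta)$-no-regret, then Algorithm 1 is $(3C,2\delta)$-no-regret. The same holds for no-regret everywhere.*

**Proof.** From the viewpoint of $\mathsf{ALG}$, the real leader together with the trials is just another leader. Its guarantee therefore holds on the episodes that it plays. It suffices to show that, on $\mathcal G$, the first $n$ trials contribute regret at most $2C\sqrt n$.

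Call a trial *exceptional* if it is a probe or raises the alarm. There are at most $2NJ+\iota+1\le4NJ$ of these. Among any $n$ trials, their total loss is at most
$$H\min\{n,4NJ\}\le C_0\sqrt n.\tag{2}$$

Let $i\in\{n-1,n\}$ be the last of the first $n$ trials that does not raise the alarm, with $D_0=G_0=0$. By rule (a), the non-exceptional trials have total loss exactly $D_i$. We compare this with the sum of $L(\pi_t,\nu)$ over the $n$ trials.

- If $\nu$ is entering, the sum is at least $G_i$ by item 1 of Lemma 3. By rule (b), $D_i\le G_i+C\sqrt n$.
- Otherwise, the sum is at least $nc^\circ$. By item 3, $D_i\le nc^\circ+\sqrt{n\iota}\le nc^\circ+C\sqrt n$.

Adding (2) gives the claim. In a subgame starting at step $h\ge2$, non-exceptional trials have zero loss. So (2), applied to the trials that visit the subgame, bounds their regret. ∎

We now define the hard instances. For a plan $\theta$ and $\epsilon\in(0,\gamma]$, the MDP $\mathcal M_{\theta,\epsilon}$ is as follows.

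| State | Actions | Loss | Next state |
|---|---|---|---|
| $s_0$ | $a\ne1$ | $1$ | $\bot$ |
| $s_0$ | $a=1,\ b=1$ | $\epsilon$ | $\bot$ |
| $s_0$ | $a=1,\ b\ne1$ | $0$ | uniform on $\mathcal S$ |
| $s\in\mathcal S$ at step $h$ | $a=\theta_h(s)$ | $\mathbb I[b\ne1]$ | uniform on $\mathcal S$ |
| $s\in\mathcal S$ at step $h$ | $a\ne\theta_h(s)$ | Bernoulli$(1-1/B)$ | uniform on $\mathcal S$ |

Here $L_*=0$, attained by the policy $(1,\theta)$. The last two rows give the same loss distribution when $b$ is uniform and hidden, which is what keeps $\theta$ from U1.

The *silent run* is the interaction in which the alarm is disabled. We couple it with the real run so that the two agree until the alarm. A completed epoch is *devoted to* a plan if more than half of its trials use that plan.

**Lemma 5.** *Fix a leader and $\epsilon$, and run Algorithm 1 on $\mathcal M_{\theta,\epsilon}$.*

1. *In the silent run, the joint law of U1's policies and observations does not depend on $\theta$.*
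2. *On $\mathcal G$, every completed epoch of length $m\ge N$ is certified or devoted to $\theta$.*
3. *For every $T'\le T$, $\mathrm{Reg}(T)\ge\epsilon T'\,\mathbb P(\text{no alarm in the first }T'\text{ episodes})$.*

**Proof.** Episodes with first action $a\neq1$ and default trials have deterministic outcomes that do not involve $\theta$. Whether a trial is a probe depends only on its index and a fresh coin. In a probe, $b_h$ is uniform and independent of the past. So at every state of $\mathcal S$ the loss is Bernoulli$(1-1/B)$, whatever U1 plays. This proves item 1.

If $\sigma\ne\theta$ and $\nu$ is entering, the episode visits a pair $(h,s)$ with $\sigma_h(s)\ne\theta_h(s)$ with probability at least $1/S$. Hence $L((1,\sigma),\nu)\ge1/(2S)=16\gamma$. An epoch not devoted to $\theta$ thus has $\Lambda(\nu)\ge8\gamma m$ for all entering $\nu$, and Lemma 3 gives item 2.

Finally, every episode that starts before the alarm has conditional expected loss at least $\epsilon$. Since $L_*=0$, item 3 follows. ∎

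We are ready for the main theorem.

**Theorem 6.** *Let $C\ge C_0$ and let $\mathsf{ALG}$ be $(C,\delta)$-no-regret. Then Algorithm 1 is $(3C,2\delta)$-no-regret, and for every leader there is an MDP on which*
$$\mathrm{Reg}(T)\ \ge\ \frac{T}{512\,S\rho\,\min\{K,\log_2(4\rho)\}}.$$
*In particular, $\mathrm{Reg}(T)\ge T/(3072S)$ whenever $T\le C^2\,2^{K+1}$.*

**Proof.** The first claim is Lemma 4. Set
$$w=\lceil\log_2\rho\rceil+1,\qquad \epsilon=\gamma2^{-w-1}\ge\frac1{256S\rho}.$$
Call an epoch *late* if its length exceeds $C^2/(\epsilon\gamma)$, which is at least $N$. Call a plan *tested* if at least $w$ late epochs are devoted to it in the silent run.

We first show that, on $\mathcal G$, an alarm implies that $\theta$ is tested. Suppose the alarm is raised after trial $i$, where $2^k\le i<2^{k+1}$. Rule (a) never applies on $\mathcal M_{\theta,\epsilon}$, so
$$\epsilon i\ge D_i>G_i+C\sqrt i.$$
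This gives $i>C^2/\epsilon^2$ and $G_i<\epsilon i$. Therefore
$$2^{k-w}>i\,2^{-w-1}=\frac{\epsilon i}{\gamma}>\frac{C^2}{\epsilon\gamma}.$$
So the epochs $k-w,\dots,k-1$ exist, are completed, and are late. None is certified, since any one of them would add more than $\epsilon i$ to $G_i$. By Lemma 5, all $w$ of them are devoted to $\theta$.

Next, we count the tested plans. A completed late epoch $j$ satisfies $C^22^{w+1}<2^j\le T$. The number of such epochs is at most
$$\max\{0,\ \log_2(T/C^2)-w\}\le\max\{0,\ (K+1)(w-1)-w\}\le K(w-1).$$
Each is devoted to at most one plan. Thus at least $K/w$ plans are untested. Being an integer, this number is also at least 1, so the untested fraction is at least $1/\min\{K,w\}$.

By Lemma 5, the law of the set of tested plans does not depend on $\theta$. Averaging over $\theta$, we find one for which
$$\mathbb P(\text{no alarm})\ge\frac1{\min\{K,w\}}-\frac{\delta}{2K}\ge\frac1{2\min\{K,w\}}.$$
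Item 3 of Lemma 5 and $w\le\log_2(4\rho)$ give the bound. The last claim is the case $\rho\le2$. ∎

We remark that for $H=2$ these instances are time-homogeneous MDPs with $S+2$ states. The algorithm pair of Kao et al. has regret $\widetilde{\mathcal O}(S\sqrt{ABT}+SA)$ on them. The difficulty comes entirely from treating U2 as a black box.

## 4 A Matching Upper Bound

Section 3 suggests trying the plans in blocks of geometrically growing length. Testing all $K$ plans and then committing takes $K+1$ scales, and gives only the exponent $(K+1)/(K+2)$. To match the lower bound, U1 must decide whether to commit to the last plan *without* giving it a scale of its own.

The common loss makes this possible. Let $\sigma^*$ and $\beta^*$ be rules for U1 and U2 that are greedy for the optimal joint $Q$-function at every step and state, with $\beta^*$ defined for every action of U1. Then $L_*=\min_aL(a,\sigma^*)$. The following lemma shows that a single response can serve a given plan and $\sigma^*$ at once.

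**Lemma 7.** *For every $(a,\sigma)$ there is a response $\nu$ with*
$$L((a,\sigma),\nu)=L(a,\sigma)\quad\text{and}\quad L((a,\sigma^*),\nu)\le L(a,\sigma).$$

**Proof.** Let $\beta$ be a best response to $(a,\sigma)$. Let $\nu$ follow $\beta$ until the first step $h\ge2$ with $a_h\ne\sigma_h(s_h)$, and follow $\beta^*$ from that step on. Against $\sigma$ it never switches, which gives the equality.

Now couple the episodes played by $((a,\sigma),\beta)$ and by $((a,\sigma^*),\nu)$ until they reach a state where the plans differ. From that state on, the second pair plays the jointly optimal policy. Its remaining expected loss is therefore no larger. ∎

So if U1 switches from $\sigma$ to $\sigma^*$, a no-regret follower cannot let the loss rise much, even over a block of the *same* length. Algorithm 2 uses this as a test. We enumerate the plans as $\sigma^1,\dots,\sigma^K$ and set
$$n_k=\lceil C^2\rho^{k+1}\rceil,\qquad t_k=2\sum_{j=1}^kn_j,\qquad \zeta=\frac{10H}{\rho},\qquad D=Ht_{K-1}+C\sqrt T.$$

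> **Algorithm 2: Paired tests followed by optimism** (for U1)
>
> **Stage 1.** For each $a\in[A]$:
> 1. For $k=1,\dots,K-1$, play $(a,\sigma^k)$ for $n_k$ episodes and then $(a,\sigma^K)$ for $n_k$ episodes. Let $X_k$ and $Y_k$ be the two average losses.
> 2. If $Y_k\le X_k+3\zeta$ for all $k$, set $\hat\sigma_a=\sigma^K$. Otherwise, set $\hat\sigma_a=\sigma^k$ for a $k$ that minimizes $X_k$.
>
> **Stage 2.** Let $n(a)$ and $U(a)$ be the number and total loss of the Stage 2 episodes so far with first action $a$. Play $(a,\hat\sigma_a)$ for an $a$ that minimizes $(U(a)-D)/n(a)$, taken to be $-\infty$ if $n(a)=0$.

Stage 2 is a variant of the bandit rule of Kao et al., analyzed in the style of regret balancing (Abbasi-Yadkori et al., 2020).

**Theorem 8.** *Let $C^2\ge\log(2AK/\delta)$. On every MDP and with every $(C,\delta)$-no-regret follower, Algorithm 2 guarantees*
$$\mathrm{Reg}(T)\le43\,AH\,T/\rho+2\delta HT.$$

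**Proof.** We may assume $\rho\ge8A$, since otherwise the bound exceeds $HT$. Then $t_k\le8C^2\rho^{k+1}$. In particular $t_{K-1}\le8T/\rho$, so Stage 1 fits within $T$ episodes. Moreover,
$$\frac{Ht_{k-1}+C\sqrt{t_k}}{n_k}\le\frac{8H+3}{\rho}\le\zeta.\tag{3}$$

Fix $a$ and write $L_k=L(a,\sigma^k)$. Whatever U2 does, an episode with policy $\pi$ has conditional expected loss at least $L(\pi)$. By Lemma 12, with probability at least $1-\delta$, for all $a$ and $k<K$,
$$X_k\ge L_k-\zeta,\qquad Y_k\ge L_K-\zeta.\tag{4}$$
Assume that (1) and (4) hold.

Take $\nu$ from Lemma 7 for $(a,\sigma^k)$. The $t_{k-1}$ earlier episodes with first action $a$ contribute at least $-Ht_{k-1}$ to U2's regret. Applying (1) and (3) at the end of the first block gives
$$X_k\le L_k+\zeta.\tag{5}$$
If $\sigma^K=\sigma^*$, applying them at the end of the second block gives $X_k+Y_k\le2L_k+\zeta$. By (4), this implies $Y_k\le X_k+3\zeta$. So all tests pass when $\sigma^K=\sigma^*$.

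We claim that
$$L(a,\hat\sigma_a)\le L(a,\sigma^*)+5\zeta.\tag{6}$$

- If some test fails, then $\sigma^*=\sigma^k$ for some $k<K$. By (4) and (5), the minimizer of the $X_j$ is within $2\zeta$ of $L_k$.
- If all tests pass, then either $\sigma^*=\sigma^K$ and there is nothing to prove, or $\sigma^*=\sigma^k$ with $k<K$. In the latter case, $L_K\le Y_k+\zeta\le X_k+4\zeta\le L_k+5\zeta$.

In Stage 2, (1) gives $U(a)\le n(a)L(a,\hat\sigma_a)+D$ at all times. By (6), the smallest index is always at most $L_*+5\zeta$. Just before the last play of $a$ we thus have $U(a)\le n(a)(L_*+5\zeta)+D$, and that play adds at most $H$. The total loss of both stages therefore exceeds $TL_*$ by at most
$$AHt_{K-1}+5\zeta T+A(D+H)\le43\,AH\,T/\rho,$$
where we used $1\le C\sqrt T\le T/\rho$. The failure event contributes at most $2\delta HT$. ∎

Combining the two theorems determines the minimax rate.

**Corollary 9.** *Let $\delta=1/T$ and $\sqrt T\ge C\ge3\max\{C_0,C_1\}$, with $C_0$ and $C_1$ evaluated at $\delta/2$. Over all MDPs and all $(C,\delta)$-no-regret followers, the minimax regret is*
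$$\Theta\Big(C^{\frac2{K+1}}T^{\frac K{K+1}}\Big),$$
*with constants depending only on $S$, $A$ and $H$. For $H=2$, the same holds over followers who are no-regret everywhere.*

**Proof.** Apply Theorem 6 with parameters $(C/3,\delta/2)$ to the follower of Proposition 2. Replacing $C$ by $C/3$ changes $\rho$ by a factor of at most $9^{1/3}$. Lemma 4 covers the everywhere case, and Theorem 8 gives the upper bound. ∎

The upper and lower bounds differ by a factor $\mathcal O(SAH\log T)$. The terminal state serves only to make the exponent exact. In a model with $S\ge2$ states and no designated terminal state, the upper bound is unchanged, and the lower bound applies with $S-1$ in place of $S$.

### 4.1 Extensions

**Adaptive Follower Case.** One may try to repair the reduction by requiring low regret on every interval, so that U2 cannot save up negative regret. This restores the $\sqrt T$ dependence, but with an exponential coefficient. The proof is in Appendix B.

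**Theorem 10.** *Let $T\ge C_0^2$ and $R\ge C_0\sqrt T$.*

1. *If some follower is $(R,\delta)$-adaptive, then there is a $(7R,2\delta)$-adaptive follower with whom every leader has*
$$\mathrm{Reg}(T)\ge\frac1{128S}\min\Big\{T,\frac{KR}{3H}\Big\}$$
*on some MDP with losses in $\{0,\gamma,1\}$.*
2. *Some leader has $\mathrm{Reg}(T)\le5AKJR+2\delta HT$ on every MDP and with every $(R,\delta)$-adaptive follower.*

**Visible Action Case.** The lower bound of Zhao et al. holds even when the follower's actions are observed. Theorem 10 is of a different kind: a follower who has to learn can cause this damage only because his actions are hidden. The proof of the next theorem is in Appendix C.

**Theorem 11.** *Suppose that U1 sees U2's actions and that losses lie in a known set of size $v$. There is $\Gamma_0=\widetilde{\mathcal O}(vS^2ABH)$, independent of $\delta$, such that the following holds if $\log(1/\delta)\ge\Gamma_0$. Some leader has*
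$$\mathrm{Reg}(T)\le(SABHJ+1)R+2H+1$$
*with every $(R,\delta)$-adaptive follower.*

For $H=2$, $v=3$ and $\delta=e^{-\Gamma_0}/2$, both $C_0$ and $C_1$ are polynomial in $S$, $A$, $B$ and $\log T$. So for one and the same class of followers, the regret is $\mathrm{poly}(S,A,B,\log T)\sqrt T$ with visible actions and $\Omega(\min\{T,A^S\sqrt T\}/S)$ with hidden actions.

## 5 Conclusion and Future Directions

We determined the minimax regret of leading an arbitrary no-regret follower in a hierarchical MDP. The black-box reduction of Kao et al. loses its $\sqrt T$ rate as soon as there is a second step. An efficient modular design must therefore ask more of the follower than low regret against the leader's actual play. One future direction is to find the weakest additional requirement that suffices. Another is to determine the rate under (1) when the follower's actions are visible.

## Appendix A Omitted Proofs

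**Proof of Proposition 2.** For general $H$, U2 runs one copy of the algorithm in Lemma 13 for each first action of U1, with arm set $\mathcal N$ and losses $\ell_t/H$. For the analysis, draw an outcome for every arm once $\pi_t$ is chosen. Lemma 13 bounds the regret against these outcomes. Lemma 12, with a union bound over arms and intervals, replaces them by their means $L(\pi_t,\nu)$.

Now let $H=2$, and let $\lambda$ be a sufficiently large multiple of $\log(SABT/\delta)$. For a second-step triple $(s,a,b)$, let $c$ be its mean loss and $\hat c$ its empirical mean over the $n$ visits so far. Put $\underline c=\max\{0,\hat c-\sqrt{\lambda/n}\}$, with $\underline c=0$ if $n=0$. With high probability, at all times,
$$c-2\sqrt{\lambda/\max\{n,1\}}\le\underline c\le c.$$

At step 2, U2 plays a $b$ that minimizes $\underline c(s,a,b)$. Summing the confidence widths and using Lemma 12, the realized second-step losses exceed the chosen values of $\underline c$ by a total of

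- $\mathcal O(\sqrt{Bn\lambda})$ over the first $n$ visits to any pair $(s,a)$;
- $\mathcal O(\sqrt{SABn\lambda})$ over any $n$ consecutive episodes with a given first action.

The first bound is the guarantee at step 2.

At step 1, U2 runs one copy of Lemma 13 with $B$ arms for each first action of U1. He feeds it $y_t/2$, where $y_t$ is the first-step loss plus $\min_b\underline c(s_2,a_2,b)$. Since $\underline c\le c$, the conditional mean of $y_t$ under arm $b$ is at most $L(\pi_t,\nu)$ for every $\nu$ that starts with $b$. By Lemmas 12 and 13, on any interval within the first $n$ episodes with first action $a$, the sum of $y_t-L(\pi_t,\nu)$ is $\mathcal O(\sqrt{Bn\lambda})$. The second bound above controls the sum of $\ell_t-y_t$, which finishes the proof. ∎

## Appendix B Adaptive Follower Extension

**Proof of Theorem 10, item 1.** Let $\mathsf{ALG}$ be $(R,\delta)$-adaptive. We modify Algorithm 1 in two ways. First, all epochs have length $m=\lceil R/H\rceil$, so that $N\le2\sqrt{NT}\le m\le2R/H$. Second, rule (b) is replaced by the following: raise the alarm after a default trial with first-step loss above $\gamma$, or when an epoch ends uncertified.

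The proofs of Lemmas 3 and 5 still apply. The probing probabilities now sum to at most $NT/m$, so on $\mathcal G$ there are at most $2NT/m+\iota\le2\sqrt{NT}\le R/H$ probes.

Fix an interval and a response $\nu$. We split U2's regret into four parts.

- The episodes played by $\mathsf{ALG}$ contribute at most $R$.
- The first and last epochs that meet the interval contribute at most $2Hm\le4R$.
- The probes contribute at most $R$.
- The remaining epochs raised no alarm. They are certified, and each of their default trials has loss at most $\gamma$, all at step 1. If $\nu$ is entering, these losses are covered by $\Lambda(\nu)\ge\gamma m$. Otherwise, item 3 of Lemma 3 bounds the excess by $\sqrt{T\iota}\le R$.

So the modified follower is $(7R,2\delta)$-adaptive.

Now run him on $\mathcal M_{\theta,\gamma}$ and let $T'=\min\{T,\lfloor K/2\rfloor m\}$. On $\mathcal G$, an alarm requires an epoch devoted to $\theta$. At most $K/2$ epochs are completed in $T'$ episodes. Averaging over $\theta$ as in Theorem 6, some $\theta$ has no alarm in these episodes with probability at least $1/2-\delta/(2K)\ge1/4$. Lemma 5 gives $\mathrm{Reg}(T)\ge\gamma T'/4$, and $\lfloor K/2\rfloor\ge K/3$ yields the stated bound. ∎

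**Proof of Theorem 10, item 2.** U1 plays in blocks. Successive blocks of the same policy have lengths $1,2,4,\dots$. Each policy starts with index $-\infty$. After a block of length $n$ and total loss $U$, its index becomes $(U-R)/n$. The next block goes to a policy with the smallest index.

With probability at least $1-2\delta$, every block satisfies $|U-nL(\pi)|\le R$. The upper bound is U2's guarantee. The lower bound follows from Lemma 12 applied to all intervals, since $R\ge H\sqrt{T\iota}$.

On this event, the smallest index is at most $L_*$. If $\pi$ is chosen again after a block of length $n$, then $n(L(\pi)-L_*)\le2R$. Its new block has length at most $2n$, and hence regret at most $5R$. A first block has regret at most $H\le R$. There are $AK$ policies, each with at most $J$ blocks. ∎

## Appendix C Visible Action Extension

The idea is that U2's guarantee holds in *every* MDP. When U1 sees the whole transcript, a change of measure transfers the guarantee to any model that fits the data, including an optimistic one.

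**Proof of Theorem 11.** There are $d\le SABH$ tuples $x=(h,s,a,b)$ with $s\ne\bot$. Each has $u=v(S+1)$ possible outcomes, consisting of a loss and a next state. A model $q$ assigns a distribution $q_x$ to each tuple. Let $p$ be the true model, and let $\mathsf h$ be the Hellinger distance of Lemma 14.

Put $V=uH^2T$. Let $\mathcal Q$ be the set of models whose probabilities are all positive multiples of $1/V$, so that $|\mathcal Q|\le V^{ud}$. Give each outcome $o$ the mass $(1+\lfloor(V-u)p_x(o)\rfloor)/V$ and assign any remaining mass to one outcome. This yields $\tilde p\in\mathcal Q$ with $\tilde p_x\ge(1-u/V)p_x$. Each $\tilde p_x$ is within total variation $1/(H^2T)$ of $p_x$. Hence $\mathsf h(\tilde p_x,p_x)\le1/\sqrt T$, and the optimal loss of $\tilde p$ is at most $L_*+1/T$.

Let $\beta=u\log(T+1)+\log(dT^2)$. By Lemma 14, with probability at least $1-1/T$, for every $x$ and $n\le T$ the empirical distribution of the first $n$ outcomes of $x$ is within Hellinger distance $\sqrt{\beta/n}$ of $p_x$. Assume this event.

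As in Jaksch et al. (2010), U1 starts a new phase after any episode in which some visit count reaches a power of two. There are at most $dJ+1$ phases. At the start of a phase, let $n_x$ and $\hat p_x$ be the counts and empirical distributions. Among the models $q\in\mathcal Q$ with
$$\mathsf h(\hat p_x,q_x)\le2\sqrt{\beta/n_x}\quad\text{whenever }n_x\ge1,$$
she picks one with the smallest optimal loss $L_*^q$. She plays her part of its optimal policy throughout the phase. (If no model qualifies, she plays arbitrarily.) Since $\tilde p$ qualifies, $L_*^q\le L_*+1/T$.

Let $n'_x$ and $\hat p'_x$ be the counts and empirical distributions at the end of the phase. We have $n'_x\le\max\{1,2n_x\}$. If $n_x\ge1$, the triangle inequality gives $\mathsf h(\hat p'_x,q_x)\le4\sqrt{\beta/n_x}$. In all cases, $n'_x\mathsf h^2(\hat p'_x,q_x)\le32\beta$.

The agents' decisions contribute the same factors to the likelihood of the transcript under $p$ and under $q$. By Lemma 14, the log-likelihood ratio of $p$ to $q$ at the end of the phase is therefore at most
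$$\sum_xn'_x\,\mathrm{KL}(\hat p'_x\|q_x)\le32d\beta(2+\log V)=:\Gamma.$$

For fixed $q\in\mathcal Q$ and $t\le T$, consider the following event: the transcript of the first $t$ episodes has log-likelihood ratio at most $\Gamma$, and it violates the adaptive guarantee when $L$ is computed in $q$. This event has probability at most $\delta$ under $q$, and so at most $e^\Gamma\delta$ under $p$. Set $\Gamma_0=\Gamma+ud\log V+2\log T$. By a union bound, with probability at least $1-1/T$ none of these events occurs.

Then every phase of length $n$ has loss at most $nL_*^q+R\le n(L_*+1/T)+R$. Summing over the phases and adding $2H$ for the two failure events proves the theorem. ∎

## Appendix D Auxiliary Lemmas

**Lemma 12.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. Let $Z=\sum_iX_i$ and $M=\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$. For any $\iota>0$, each of the following fails with probability at most $e^{-\iota}$:*
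$$Z\le2M+\iota,\qquad Z\ge M/2-\iota,\qquad Z\le M+\sqrt{n\iota},\qquad Z\ge M-\sqrt{n\iota}.$$

**Proof.** On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $e^{Z-2M}$ and $e^{M/2-Z}$ have expectation at most 1, and Markov's inequality gives the first two bounds. The last two follow from the Hoeffding–Azuma inequality. ∎

The next lemma combines implicit exploration (Neu, 2015) with fixed share (Herbster and Warmuth, 1998).

**Lemma 13.** *Consider a bandit with $d\ge2$ arms and losses in $[0,1]$ chosen by an adaptive adversary. There is an algorithm such that, with probability at least $1-\delta$, for every $n\le T$ its regret on every interval within the first $n$ rounds is $\mathcal O(\sqrt{dn\log(dT/\delta)})$.*

**Proof.** First fix $n\ge2$, and put $\lambda=\log(dn^2/\delta)$ and $\eta=\sqrt{\lambda/(dn)}$. Start from the uniform distribution $p_1$, draw $k_t\sim p_t$, and update
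$$\hat y_{t,k}=\frac{y_{t,k}\mathbb I[k_t=k]}{p_{t,k}+\eta},\qquad p_{t+1,k}=\Big(1-\frac1n\Big)\frac{p_{t,k}e^{-\eta\hat y_{t,k}}}{W_t}+\frac1{nd},$$
where $y_{t,k}$ is the loss and $W_t=\sum_kp_{t,k}e^{-\eta\hat y_{t,k}}$.

We have $\sum_kp_{t,k}\hat y_{t,k}=y_{t,k_t}-\eta\sum_k\hat y_{t,k}$ and $p_{t,k}\hat y_{t,k}\le1$. These give $\log W_t\le-\eta y_{t,k_t}+\frac32\eta^2\sum_k\hat y_{t,k}$. Telescoping $\log p_{t,k}$ over an interval $I$ yields
$$\sum_{t\in I}(y_{t,k_t}-\hat y_{t,k})\le\frac{\log(nd)+2}{\eta}+\frac{3\eta}2\sum_{t\in I}\sum_{k'}\hat y_{t,k'}.$$

Since $x/(1+x)\le\log(1+x)$, the conditional mean of $e^{\eta\hat y_{t,k}}$ is at most $1+\eta y_{t,k}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_I\hat y_{t,k}\le\sum_Iy_{t,k}+\lambda/\eta$ for all $I$ and $k$. The regret on $I$ is then at most $3\lambda/\eta+\frac32(\eta dn+d\lambda)$. It is also at most $n$, and the smaller of the two is at most $6\sqrt{dn\lambda}$.

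Restarting on blocks of lengths $2,4,8,\dots$, each with failure probability $\delta/T$, proves the lemma. ∎

**Lemma 14** (Cover and Thomas, 2006; Yang and Barron, 1998). *For distributions on $u$ points, let $\mathsf h^2(r,q)=\sum_o(\sqrt{r(o)}-\sqrt{q(o)})^2$.*

1. *If $\hat p$ is the empirical distribution of $n$ independent samples from $p$, then $\mathbb P(n\,\mathrm{KL}(\hat p\|p)>\beta)\le(n+1)^ue^{-\beta}$.*
2. *We have $\mathsf h^2(r,q)\le\min\{\mathrm{KL}(r\|q),\ \|r-q\|_1\}$.*
3. *If $r(o)\le Vq(o)$ for all $o$, then $\mathrm{KL}(r\|q)\le(2+\log V)\,\mathsf h^2(r,q)$.*
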